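\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\oW}{\mathsf{W}}
\newcommand{\oE}{\mathsf{E}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oN}{\mathsf{N}}
\newcommand{\oI}{\mathsf{I}}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\tot}[1]{\left\langle #1\right\rangle}

\title{\texttt{cumsum:} An $O(n\log n)$ Calculus for Bivariate\\ Rank Statistics, and Its Exact Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many rank tests of independence have an obvious quadratic-time implementation: start from the $n\times n$ permutation matrix of the sample, and take entrywise sums, entrywise products, and cumulative sums of rows and columns. We prove that every fixed formula of this kind, however deeply nested, can be evaluated in $O(n\log n)$ time. We then determine exactly which linear combinations of pattern counts have such a formula. The answer is an explicit system of linear equations. Its solutions properly contain the corner-tree statistics of Even-Zohar and Leng, yet their dimension grows at most exponentially with the order. Every other combination is hard to compute exactly, even under the null hypothesis: doing so for almost all permutations in $n^{1+o(1)}$ time would count the triangles of any $N$-vertex graph in randomized $N^{2+o(1)}$ time. Unless that is possible, every combination of pattern counts that is this fast on typical independent data has a cumulative-sum formula, and costs $O(n\log n)$ on all data.
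\end{abstract}

\section{OVERVIEW}

Part~\ref{setting} poses the question. \citet{ez} computed the consistent refinements of Hoeffding's test in $O(n\log n)$ time, using the corner trees of \citet{ezl}. We look for a method that achieves this running time for every rank statistic that admits it.

Part~\ref{tables} introduces our candidate, the \emph{table formulas}. These are the programs one would write with $n\times n$ arrays, elementwise arithmetic, and a \texttt{cumsum} routine.

Part~\ref{algo} shows that every such program can be run in $O(n\log n)$ time, without forming the arrays (Theorem~\ref{thm:algo}).

Part~\ref{scope} characterizes the combinations of pattern counts that have a table formula (Theorem~\ref{thm:scope}). This is the central result. It turns a list of linear equations on the coefficients into a program, and it uses no complexity assumption.

Part~\ref{hard} shows that the remaining combinations are hard already for uniformly random permutations (Theorem~\ref{thm:hard}). Under an assumption on the cost of counting short cycles in graphs, table formulas are therefore the method we were looking for (Corollary~\ref{cor:main}).

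Part~\ref{related} reviews related methods and the origins of our tools. The proofs appear in the appendices.

\section{SETTING}\label{setting}

A rank test sees $n$ paired observations, without ties, through the permutation $\pi\in S_n$ that sends the rank of each first coordinate to the rank of the second. We picture $\pi$ as the $n$ points $(u,\pi(u))$. For independent non-atomic variables, $\pi$ is uniformly distributed.

For $\sigma\in S_k$, let $\#\sigma(\pi)$ be the number of $k$-point subsets that are ordered like $\sigma$. A \emph{pattern statistic} of order at most $K$ is a function
\[
f(\pi)\;=\;\sum_{k=1}^K\;\sum_{\sigma\in S_k}c_\sigma\,\#\sigma(\pi),\qquad c_\sigma\in\mathbb Q .
\]
Up to normalization, this covers every rank U-statistic with a rational kernel. Examples are Kendall's $\tau$, the statistic $D_n$ of \citet{hoeffding}, its refinement $R_n$ after \citet{bkr}, and the statistic $\tau^\star$ of \citet{yanagimoto} and \citet{bd}.

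The cost of such a statistic is hard to guess from its definition. For $\tau^\star$ it dropped from $O(n^4)$ to about $n^2$ \citep{wdl,hh}, and then to $O(n\log n)$ \citep{ezl,ez}. For $R_n$, the sum over $n^2$ grid positions had looked like an inherent obstacle \citep{dpy}. On the other hand, the single count $\#1324$ is as hard as counting $4$-cycles in a graph with $n$ edges \citep{dg}.

We treat two real variables and exact computation. The statistic is fixed, and implied constants may depend on it. Arithmetic on integers of $O(\log n)$ bits takes unit time. We write $[n]=\{1,\dots,n\}$.

\section{TABLE FORMULAS}\label{tables}

A \emph{table} is a function $M(u,v)$ on $[n]\times[n]$, where $u$ is the column and $v$ is the row. Its cumulative sums to the west, east, south and north are
\begin{align*}
\oW M(u,v)&=\sum_{u'<u}M(u',v), & \oE M(u,v)&=\sum_{u'>u}M(u',v),\\
\oS M(u,v)&=\sum_{v'<v}M(u,v'), & \oN M(u,v)&=\sum_{v'>v}M(u,v').
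\end{align*}
We write $\oI$ for the identity operator, and $\tot M$ for the total of all entries.

A \emph{table formula} is a finite expression built from input tables by rational linear combinations, entrywise products, and these four operators. Let $\Pi(u,v)$ be $1$ if $\pi(u)=v$ and $0$ otherwise. A \emph{table statistic} is the total of a formula whose only input is $\Pi$. Every table statistic is a pattern statistic, see \S\ref{converse}.

The all-ones table is $(\oW+\oI+\oE)\Pi$. Further sums give the tables $u$, $v$ and $n$, so these may be used freely.

\paragraph{(I)} Let $a=\oW\oN\Pi$, $b=\oE\oN\Pi$, $c=\oW\oS\Pi$ and $d=\oE\oS\Pi$ be the quadrant counts. Hoeffding's formula, in the form given by \citet{ez}, reads
\[
n(n-1)\cdots(n-4)\,D_n=\tot{\Pi\cdot\big[a(a-1)d(d-1)+b(b-1)c(c-1)-2abcd\big]}.
\]
Corner trees are the formulas in which every sum is over a quadrant and is immediately multiplied by $\Pi$. Their intermediate results live on the $n$ data points, which is why they are fast.

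\paragraph{(II)} The table $G=n\cdot(\oW+\oI)(\oS+\oI)\Pi-uv$ is the scaled difference between the empirical copula and independence. For every positive integer $p$, the sum $\tot{G^{2p}}$ is a table statistic. It is of Blum--Kiefer--Rosenblatt type for $p=1$, and its $2p$-th root approaches the Kolmogorov--Smirnov statistic as $p$ grows. An additional input $\alpha(u)\beta(v)$ gives weighted versions \citep{dewet}, including the sum of Pearson's $\chi^2$ over all $2\times2$ partitions \citep{hhkbg}.

\paragraph{(III)} Dense tables can be multiplied and summed again any number of times, as in $\tot{(\oW\oS[G^3])^2}$. They may also combine the column of one data point with the row of another:
\begin{equation}\label{eq:132}
\#132=\tot{\oW\oS\Pi\cdot\oN\Pi\cdot\oE\Pi}.
\end{equation}

\section{ALGORITHM}\label{algo}

The algorithm stores every table in a compressed form. Fix a balanced binary tree of intervals of columns, with root $[n]$ and leaves $\{u\}$. To each interval $I$ we attach a partition of the rows into \emph{classes}.
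\begin{itemize}
\item For the root, every row is a class.
\item For a leaf, all rows form one class.
\item Otherwise, mark the rows in which some sparse input, such as $\Pi$, has a nonzero entry in a column of $I$. The classes are the marked rows and the maximal intervals of unmarked rows.
\end{itemize}

A \emph{representation of width $r$} of a table $M$ consists of a row vector $\lambda$, a column vector $\rho$, and $r\times r$ matrices $T_I(v)$ for all non-root intervals $I$, such that
\begin{equation}\label{eq:rep}
M(u,v)=\lambda\,T_{I_1}(v)\,T_{I_2}(v)\cdots T_{I_s}(v)\,\rho ,
\end{equation}
where $[n]=I_0\supset I_1\supset\dots\supset I_s=\{u\}$ is the path to $u$. We require that $T_I(v)$ be \emph{constant on each class of the parent of $I$}. Then only $O(n\log n)$ matrices are stored.

The inputs have width one. Widths add under sums and multiply under entrywise products. The main point is that a cumulative sum, in any of the four directions, raises the width by just one.

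\begin{theorem}\label{thm:algo}
Fix a table formula. Suppose that each input is either given as a list of at most $n$ nonzero entries, or given in the form $\alpha(u)\beta(v)$. Then the total of the formula, and any $n$ of its entries, can be computed in $O(n\log n)$ arithmetic operations and other steps. In particular, every table statistic is computable in $O(n\log n)$ time.
\end{theorem}

See \S\ref{proof:algo} for the proof. We add three remarks.
\begin{enumerate}
\item The implied constant is at most exponential in the length of the formula. The memory use is $O(n\log n)$.
\item A sparse input need not be a permutation matrix. Contingency tables of tied or weighted observations are allowed.
\item The bound is optimal for algorithms that access the sample by comparisons. Every pattern statistic that is not a function of $n$ alone needs $\Omega(n\log n)$ comparisons on some sample of size at most $n$, see \S\ref{comparisons}.
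\end{enumerate}

\section{SCOPE OF THE FORMULAS}\label{scope}

\subsection{Kernels}

A \emph{word} on a finite set $\Lambda$ of labels is an ordering of $\Lambda$. A \emph{kernel} on $\Lambda$ is a function $h(w,w')$ of two words, with rational values. Labeled points in the plane give two words, by reading the labels from left to right and from bottom to top.

For a kernel on $[k]$, let $V_h(\pi)$ be the sum of $h$ over all $n^k$ ways to place the labels on points of $\pi$. Labels that share a point are read in increasing order in both words.

A kernel is \emph{symmetric} if it is invariant under renaming the labels. It is then a function $h(\sigma)$ of the pattern, and $V_h$ equals $k!\sum_\sigma h(\sigma)\#\sigma$ plus counts of smaller patterns. The functions $\#\sigma$ are linearly independent. Hence every pattern statistic has a unique expansion
\[
f=V_{h_1}+V_{h_2}+\dots+V_{h_K}
\]
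with $h_k$ a symmetric kernel on $[k]$. We call $h_1,\dots,h_K$ \emph{the kernels of $f$}.

\subsection{The Criterion}

We multiply words on disjoint sets by concatenation, and extend kernels bilinearly to linear combinations of words. A \emph{bracket} is either a single label, or $[\ell,m]=\ell m-m\ell$ for brackets $\ell$ and $m$ on disjoint sets. For example, $[[1,2],3]=123-213-312+321$.

A \emph{bracket product} on $\Lambda$ is a product of brackets whose label sets partition $\Lambda$. These sets are its \emph{blocks}. The \emph{incidence graph} of two families of sets is the simple bipartite graph that joins a member of the first to a member of the second when they intersect.

A kernel $h$ is \emph{acyclic} if
\[
h(L,L')=0
\]
for all bracket products $L,L'$ whose blocks have a cycle in their incidence graph. In each order, this is a finite system of linear equations.

\begin{theorem}\label{thm:scope}
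A pattern statistic is a table statistic if and only if all its kernels are acyclic.
\end{theorem}

The proof, in \S\ref{proof:scope}, gives an explicit finite spanning set for the acyclic kernels of each order. A formula can thus be found by linear algebra whenever one exists. Here are some consequences.

\paragraph{(I)} A cycle needs four labels, so every statistic of order at most three has a formula. In order four there is a single equation,
\[
h_4\big([1,2][3,4],\,[1,3][2,4]\big)=0 .
\]
Its terms are the sixteen discordant patterns of \citet{bd}, eight with each sign. The statistic $\tau^\star$ gives them equal weights, so it is computable in $O(n\log n)$ time. We also recover the dimension $23$ found by \citet{ezl}.

\paragraph{(II)} In order five, table formulas go beyond corner trees.

\begin{proposition}\label{prop:corner}
The sum of $i\cdot\pi(j)$ over all $i<j<l$ with $\pi(i)<\pi(l)<\pi(j)$ is a table statistic of order five. It is not a linear combination of counts of corner trees, of any sizes.
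\end{proposition}

\paragraph{(III)} Although there are $K!$ patterns of order $K$, few combinations of them have a formula.

\begin{proposition}\label{prop:dim}
The table statistics of order at most $K$ form a vector space of dimension at most $c^K$, for an absolute constant $c$.
\end{proposition}

Both propositions are proved in \S\ref{proof:props}.

\section{HARDNESS UNDER INDEPENDENCE}\label{hard}

A statistic could be hard on contrived permutations and still be easy on random samples. Since permutation tests evaluate their statistic on uniformly random permutations, this case is of particular interest.

\begin{theorem}\label{thm:hard}
Let $f$ be a pattern statistic of order at most $K$ that is not a table statistic. Let $t(n)\ge n\log n$ be nondecreasing, and consider an algorithm with running time $t(n)$.
\begin{enumerate}
\item[(a)] Suppose that for all large $n$ it returns $f(\pi)$ with probability at least $1-2^{-K-2}$ when $\pi$ is uniform in $S_n$. Then a randomized algorithm counts the triangles of any $N$-vertex graph, with probability at least $2/3$, in time $t\big(O(N^2\log^4N)\big)\cdot\log^{O(1)}N$.
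\item[(b)] Suppose that it returns $f(\pi)$ for every $\pi$. Then the triangles and the $4$-cycles of any graph with $m$ edges can be counted in time $O\big(t(O(m))\big)$.
\end{enumerate}
\end{theorem}

The proof is in \S\ref{proof:hard}. Together with Theorem~\ref{thm:algo}, it leaves no running times between $n\log n$ and $n^{1+o(1)}$, in the following conditional sense.

\begin{corollary}\label{cor:main}
Assume that the triangles of $N$-vertex graphs cannot be counted in randomized $N^{2+o(1)}$ time. Then the following are equivalent for a pattern statistic $f$.
\begin{enumerate}
\item[(i)] It is a table statistic.
\item[(ii)] It is computable in $O(n\log n)$ time on every sample.
\item[(iii)] It is computable in $n^{1+o(1)}$ time, with probability tending to one under independence.
\end{enumerate}
If we assume instead that $4$-cycles cannot be counted in $m^{1+o(1)}$ time, then (i) and (ii) are equivalent to computability in $n^{1+o(1)}$ time on every sample.
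\end{corollary}

The first assumption would fail if the exponent of matrix multiplication were $2$. The second is not known to fail even then.

\section{RELATED METHODS}\label{related}

The closest results are those of \citet{ezl}, \citet{ez} and \citet{dg}. Between them, they settle which statistics of order four are near-linear in the worst case, assuming that $4$-cycles are hard to count. For larger patterns, \citet{bl} and \citet{dv} extend corner trees at the price of a polynomially larger running time. Table formulas extend them within $O(n\log n)$ time, and come with a characterization of what they compute.

Our arguments draw on several earlier ideas.

\begin{itemize}
\item Some double sums were known to be computable in near-linear time, notably the $L^2$ discrepancy \citep{heinrich} and distance covariance \citep{huo}. Sweeping a segment tree with matrix-valued updates is folklore, and handles formulas such as $\tot{G^{2p}}$. Theorem~\ref{thm:algo} allows arbitrary nesting in all four directions.

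\item The representation~\eqref{eq:rep} is an exact, data-dependent relative of the butterfly factorization \citep{mb,cdy}. Its classes are those of a range tree \citep{chazelle}. Direct sums and Kronecker products are used as for weighted automata \citep{schutz}.

\item Brackets are multilinear Lie monomials \citep{reutenauer}. Filtering functions of an ordering by the number of comparisons is due to \citet{vg}. The pairing of brackets with directed forests is studied by \citet{sinha}. Our diagrams display two trees on a common refinement, as with compatible splits in phylogenetics \citep{buneman}.

\item Passing from $\#\sigma$ to $V_h$ follows the passage from subgraph counts to homomorphism counts in \citet{cdm}. Theorem~\ref{thm:hard}(b) extends the lower bound of \citet{dg}, and uses inclusion--exclusion as they and \citet{bkm} do.

\item Theorem~\ref{thm:hard}(a) follows the tradition of worst-case to average-case reductions for low-degree polynomials \citep{brsv}. Hiding an instance in nearly uniform residues modulo small primes is an idea used by \citet{bbb} for cliques.
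\end{itemize}

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem[Ball et al.(2017)]{brsv} M.~Ball, A.~Rosen, M.~Sabin, and P.~N. Vasudevan. Average-case fine-grained hardness. \emph{STOC}, 2017.

\bibitem[Beniamini and Lavee(2024)]{bl} G.~Beniamini and N.~Lavee. Counting permutation patterns with multidimensional trees. arXiv:2407.04971, 2024.

\bibitem[Berendsohn et al.(2021)]{bkm} B.~A. Berendsohn, L.~Kozma, and D.~Marx. Finding and counting permutations via CSPs. \emph{Algorithmica}, 83, 2021.

\bibitem[Bergsma and Dassios(2014)]{bd} W.~Bergsma and A.~Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli}, 20, 2014.

\bibitem[Blum et al.(1961)]{bkr} J.~R. Blum, J.~Kiefer, and M.~Rosenblatt. Distribution free tests of independence based on the sample distribution function. \emph{Ann. Math. Statist.}, 32, 1961.

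\bibitem[Boix-Adser\`a et al.(2019)]{bbb} E.~Boix-Adser\`a, M.~Brennan, and G.~Bresler. The average-case complexity of counting cliques in Erd\H{o}s--R\'enyi hypergraphs. \emph{FOCS}, 2019.

\bibitem[Buneman(1971)]{buneman} P.~Buneman. The recovery of trees from measures of dissimilarity. In \emph{Mathematics in the Archaeological and Historical Sciences}. Edinburgh University Press, 1971.

\bibitem[Cand\`es et al.(2009)]{cdy} E.~Cand\`es, L.~Demanet, and L.~Ying. A fast butterfly algorithm for the computation of Fourier integral operators. \emph{Multiscale Model. Simul.}, 7, 2009.

\bibitem[Chazelle(1988)]{chazelle} B.~Chazelle. A functional approach to data structures and its use in multidimensional searching. \emph{SIAM J. Comput.}, 17, 1988.

\bibitem[Curticapean et al.(2017)]{cdm} R.~Curticapean, H.~Dell, and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. \emph{STOC}, 2017.

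\bibitem[Deheuvels et al.(2006)]{dpy} P.~Deheuvels, G.~Peccati, and M.~Yor. On quadratic functionals of the Brownian sheet and related processes. \emph{Stochastic Process. Appl.}, 116, 2006.

\bibitem[de Wet(1980)]{dewet} T.~de Wet. Cram\'er--von Mises tests for independence. \emph{J. Multivariate Anal.}, 10, 1980.

\bibitem[Diehl and Verri(2024)]{dv} J.~Diehl and E.~Verri. Efficient counting of permutation patterns via double posets. arXiv:2408.08293, 2024.

\bibitem[Dudek and Gawrychowski(2020)]{dg} B.~Dudek and P.~Gawrychowski. Counting 4-patterns in permutations is equivalent to counting 4-cycles in graphs. \emph{ISAAC}, 2020.

\bibitem[Even-Zohar(2020)]{ez} C.~Even-Zohar. \texttt{independence}: Fast rank tests. arXiv:2010.09712, 2020.

\bibitem[Even-Zohar and Leng(2021)]{ezl} C.~Even-Zohar and C.~Leng. Counting small permutation patterns. \emph{SODA}, 2021.

\bibitem[Heinrich(1996)]{heinrich} S.~Heinrich. Efficient algorithms for computing the $L_2$-discrepancy. \emph{Math. Comp.}, 65, 1996.

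\bibitem[Heller and Heller(2016)]{hh} Y.~Heller and R.~Heller. Computing the Bergsma Dassios sign-covariance. arXiv:1605.08732, 2016.

\bibitem[Heller et al.(2016)]{hhkbg} R.~Heller, Y.~Heller, S.~Kaufman, B.~Brill, and M.~Gorfine. Consistent distribution-free $K$-sample and independence tests for univariate random variables. \emph{J. Mach. Learn. Res.}, 17, 2016.

\bibitem[Hoeffding(1948)]{hoeffding} W.~Hoeffding. A non-parametric test of independence. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem[Huo and Sz\'ekely(2016)]{huo} X.~Huo and G.~J. Sz\'ekely. Fast computing for distance covariance. \emph{Technometrics}, 58, 2016.

\bibitem[Michielssen and Boag(1996)]{mb} E.~Michielssen and A.~Boag. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. \emph{IEEE Trans. Antennas Propag.}, 44, 1996.

\bibitem[Reingold(1972)]{reingold} E.~M. Reingold. On the optimality of some set algorithms. \emph{J. ACM}, 19, 1972.

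\bibitem[Reutenauer(1993)]{reutenauer} C.~Reutenauer. \emph{Free Lie Algebras}. Oxford University Press, 1993.

\bibitem[Sch\"utzenberger(1961)]{schutz} M.~P. Sch\"utzenberger. On the definition of a family of automata. \emph{Information and Control}, 4, 1961.

\bibitem[Sinha(2005)]{sinha} D.~Sinha. A pairing between graphs and trees. arXiv:math/0502547, 2005.

\bibitem[Varchenko and Gelfand(1987)]{vg} A.~N. Varchenko and I.~M. Gelfand. Heaviside functions of a configuration of hyperplanes. \emph{Funct. Anal. Appl.}, 21, 1987.

\bibitem[Weihs et al.(2016)]{wdl} L.~Weihs, M.~Drton, and D.~Leung. Efficient computation of the Bergsma--Dassios sign covariance. \emph{Comput. Statist.}, 31, 2016.

\bibitem[Yanagimoto(1970)]{yanagimoto} T.~Yanagimoto. On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.}, 22, 1970.

\end{thebibliography}

\appendix

\section{PROOF OF THEOREM \ref{thm:algo}}\label{proof:algo}

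Assume $n\ge2$. Each class of a child interval is a union of consecutive classes of its parent. An interval with $q$ marked rows has at most $2q+1$ classes, so each level of the tree has $O(n)$ classes. Merging sorted lists produces all classes in $O(n\log n)$ time, together with pointers from each class to the classes of the two children that contain it.

We build a representation of every subformula. Its width will depend only on the subformula, and each step will take $O(1)$ operations per class.

\paragraph{Inputs.} Take $r=1$ and $\lambda=\rho=1$. For a sparse input $M$, let $T_{\{u\}}(v)=M(u,v)$, and let all other matrices be $1$. A row with $M(u,v)\ne0$ is a class of the parent of $\{u\}$, so the constancy requirement holds. For $\alpha(u)\beta(v)$, put the factor $\alpha(u)$ on the leaf $\{u\}$, and the factor $\beta(v)$ on both children of the root.

\paragraph{Arithmetic.} For a scalar multiple, scale $\lambda$. For a sum, take direct sums of the matrices and concatenate the vectors. For an entrywise product, take Kronecker products of the matrices and of the vectors.

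\paragraph{Horizontal sums.} For non-root $I$, compute column vectors from the leaves upward:
\[
c_{\{u\}}(v)=T_{\{u\}}(v)\rho,\qquad c_I(v)=T_I(v)\big(c_{I^-}(v)+c_{I^+}(v)\big),
\]
where $I^-$ and $I^+$ are the children of $I$. By induction, $c_I$ is constant on each class of the parent of $I$. If $I$ is a right child, let $d_I$ be the vector $c$ of its sibling. Otherwise let $d_I=0$.

The columns $u'<u$ are partitioned by the left siblings of the intervals on the path to $u$. Therefore
\[
\oW M(u,v)=\sum_{j=1}^s\lambda\,T_{I_1}(v)\cdots T_{I_{j-1}}(v)\,d_{I_j}(v).
\]
This is represented by
\[
T'_I=\begin{pmatrix}T_I&d_I\\0&1\end{pmatrix},\qquad \lambda'=(\lambda,\,0),\qquad \rho'=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The operator $\oE$ is symmetric.

\paragraph{Vertical sums.} Let $b_I(v)=\lambda T_{I_1}(v)\cdots T_I(v)$ be the product along the path to $I$, with $b_{[n]}=\lambda$. For non-root $I$, let $e_I(v)$ be the sum of $b_I(v')$ over the rows $v'<v$ that share a class with $v$ in $I$, but not in the parent of $I$. This row vector is constant on each class of the parent.

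To compute it, we maintain $B_{I,J}=\sum_{v\in J}b_I(v)$ for the classes $J$ of $I$, from the root downward. At the root these all equal $\lambda$. Let $J$ be the union of the classes $J^1<\dots<J^q$ of the parent $\hat I$. Then
\[
B_{I,J}=\sum_{i\le q}B_{\hat I,J^i}\,T_I(J^i),\qquad e_I(J^p)=\sum_{i<p}B_{\hat I,J^i}\,T_I(J^i).
\]
So one pass over the classes of the parent suffices.

Now fix $(u,v)$, and let $J_j$ be the class of $I_j$ that contains $v$. Then $\{v\}=J_0\subseteq J_1\subseteq\dots\subseteq J_s=[n]$. If $v'\in J_j$, then $T_{I_i}(v')=T_{I_i}(v)$ for all $i>j$. Grouping the rows $v'<v$ by the first $j$ with $v'\in J_j$ gives
\[
\oS M(u,v)=\sum_{j=1}^s e_{I_j}(v)\,T_{I_{j+1}}(v)\cdots T_{I_s}(v)\,\rho .
\]
This is represented by
\[
T'_I=\begin{pmatrix}T_I&0\\e_I&1\end{pmatrix},\qquad \lambda'=(0,\,1),\qquad \rho'=\begin{pmatrix}\rho\\0\end{pmatrix}.
\]
The operator $\oN$ is symmetric.

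\paragraph{Output.} One entry is evaluated by~\eqref{eq:rep} in $O(\log n)$ steps, following the pointers. The total is $\sum_v\lambda\,(c_{I^-}(v)+c_{I^+}(v))$, where $I^\pm$ are the children of the root.

For a table statistic, clear the denominators of the scalars. The output is then an integer of absolute value $n^{O(1)}$. Only ring operations are used, so we may compute modulo a power of two with $O(\log n)$ bits. \qed

\section{PROOF OF THEOREM \ref{thm:scope}}\label{proof:scope}

We define kernels given by \emph{diagrams}, which translate directly into table formulas. The main work is to show that they span all acyclic kernels. The converse is proved in \S\ref{converse}.

\subsection{Brackets and Forests}

Let $\Lie(X)$ be the span of the brackets on $X$. The \emph{sub-brackets} of a bracket are those used in its construction, including itself and its labels. We write $\ell[c\mapsto m]$ for the result of substituting $m$ for the label $c$. Repeated use of the Jacobi identity gives
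\begin{equation}\label{eq:leibniz}
[\ell,m]=\sum_{c\in X}\ell\big[c\mapsto[c,m]\big]\qquad\text{for }\ell\in\Lie(X).
\end{equation}
For a word $w=c_1\cdots c_j$, put $w\cdot m=[c_1,[c_2,\dots,[c_j,m]\dots]]$, and extend linearly in $w$. The Jacobi identity also gives $\ell\cdot m=[\ell,m]$ for every bracket $\ell$.

\begin{lemma}\label{lem:rewrite}
Let $o\in X$ and $\emptyset\ne C\subseteq X$.
\begin{enumerate}
\item[(a)] $\Lie(X)$ is spanned by the brackets $\ell[c\mapsto\ell_c]_{c\in C}$, where $\ell$ is a bracket on $C$, each $\ell_c$ is a bracket on a set $X_c\ni c$, and the sets $X_c$ partition $X$.
\item[(b)] $\Lie(X)$ is spanned by the brackets $w\cdot o$, for words $w$ on $X\setminus\{o\}$.
\item[(c)] If $o\notin C$, then a bracket on $X$ with a sub-bracket on $C$ is a linear combination of brackets $[\ell,m]$ in which $\ell$ contains all of $C$ and $m$ contains $o$.
\end{enumerate}
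\end{lemma}

\begin{proof}
For (a), use induction on a bracket $[m,m']$. If both halves meet $C$, rewrite each of them. If $m'$, say, misses $C$, rewrite $m$, and use~\eqref{eq:leibniz} to move $m'$ onto the $\ell_c$.

By antisymmetry, every bracket on $X$ equals $\pm(\ell_1\cdots\ell_j)\cdot o$, where the $\ell_i$ are its maximal sub-brackets without $o$. Expanding the product gives (b). In (c), the set $C$ lies in one factor $\ell_i$. The rule $\ell_{i-1}\ell_i=\ell_i\ell_{i-1}+[\ell_{i-1},\ell_i]$ moves the factor containing $C$ one place to the left. Repeat until it is first.
\end{proof}

For a directed multigraph $F$ on the labels, let $\chi_F(w)=1$ if $a$ precedes $b$ in $w$ for every edge $a\to b$ between labels of $w$. Otherwise let $\chi_F(w)=0$. Extend linearly. If the $\ell_c$ are combinations of words on disjoint sets $X_c$, and $F'$ is obtained by contracting each $X_c$ to $c$ and deleting loops, then
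\begin{equation}\label{eq:subst}
\chi_F\big(\ell[c\mapsto\ell_c]_c\big)=\chi_{F'}(\ell)\prod_c\chi_F(\ell_c).
\end{equation}
This is clear for words, and follows in general by linearity.

In particular, $\chi_F([\ell,m])$ is a multiple of $\chi_F(\ell)\chi_F(m)$. The multiplier is $0$ if no edge joins the two label sets. If exactly one edge does, it is $1$ or $-1$, according as the edge leaves or enters $\ell$. By induction, for a bracket product $L$,
\begin{equation}\label{eq:conn}
\chi_F(L)\ne0\quad\Longrightarrow\quad\text{the label set of every sub-bracket of $L$ is connected in $F$.}
\end{equation}
It also follows that $\chi_F$ is nonzero on $\Lie(X)$ when $F$ is a tree on $X$, and that reversing an edge of this tree only changes the sign of $\chi_F$ on $\Lie(X)$.

\subsection{Diagrams}

In a tree with red and blue edges, an \emph{$x$-region} is a component left after deleting the red edges, and a \emph{$y$-region} is a component left after deleting the blue edges. A \emph{diagram} $D$ on $\Lambda$ is such a tree, with the labels placed on some of its nodes, so that every region contains exactly one label. Each edge is either directed or \emph{free}.

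A red edge joins two $x$-regions, and hence two labels. So the directed red edges define a directed forest $R$ on $\Lambda$. Likewise, the directed blue edges define a forest $B$ through the $y$-regions. The kernel of the diagram is
\[
g_D(w,w')=\chi_R(w)\,\chi_B(w').
\]

\begin{lemma}\label{lem:formula}
For a diagram $D$ on $[k]$, the statistic $V_{g_D}$ is a table statistic.
\end{lemma}

\begin{proof}
$V_{g_D}(\pi)$ counts the ways to assign a column to each $x$-region and a row to each $y$-region, so that every labeled node lands on a point of $\pi$ and every directed edge satisfies an inequality. By our convention on repeated points, the inequality for $a\to b$ is weak if $a<b$, and strict otherwise.

Root the tree. To each node associate the entrywise product of the following tables: $\Pi$ if the node is labeled, and for each child an operator applied to the child's table. For a directed red edge the operator is $\oW$, $\oW+\oI$, $\oE$ or $\oE+\oI$, according to its inequality. For a free red edge it is $\oW+\oI+\oE$. Blue edges use $\oS$ and $\oN$. By induction, the entry $(u,v)$ counts the valid assignments of the subtree that put the node at $(u,v)$. Take the total at the root.
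\end{proof}

\begin{lemma}\label{lem:subtrees}
Two families of subtrees of a tree, each consisting of pairwise node-disjoint subtrees, have no cycle in their incidence graph.
\end{lemma}

\begin{proof}
Suppose $X_1,Y_1,\dots,X_t,Y_t$ is a cycle, with $t\ge2$. Let $e$ be the first edge of the shortest path from $X_1$ to $X_2$. It lies in $Y_1$, hence in no other $Y_j$. It has exactly one end in $X_1$, so it lies in no $X_j$. But $X_2\cup Y_2\cup\dots\cup Y_t\cup X_1$ is connected, and must contain $e$.
\end{proof}

Call a pair of bracket products \emph{cyclic} if one can choose sub-brackets on pairwise disjoint sets in the first, and likewise in the second, so that the incidence graph of these sets has a cycle.

An acyclic kernel vanishes on all cyclic pairs. Indeed, expanding every commutator that is not inside a chosen sub-bracket turns the chosen sets into blocks.

Every $g_D$ vanishes on cyclic pairs as well, and so is acyclic. Otherwise, by~\eqref{eq:conn}, each set chosen in the first product is connected in $R$. The $x$-regions of its labels then span a subtree of $D$, and these subtrees are disjoint. The same holds in the second product, with $y$-regions. Sets that share a label give subtrees that share its node, contradicting Lemma~\ref{lem:subtrees}.

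\subsection{Forms}

Let $P,Q$ be partitions of $\Lambda$. A \emph{form of type $(P,Q)$} is a multilinear function with an argument in $\Lie(X)$ for each $X\in P$, and an argument in $\Lie(Y)$ for each $Y\in Q$. It is \emph{acyclic} if it vanishes whenever the arguments are brackets that make up a cyclic pair.

If $P,Q$ are the components of the forests $R,B$ of a diagram, then its \emph{diagram form} is $\prod_X\chi_R(\ell_X)\prod_Y\chi_B(\ell'_Y)$. This is the value of $g_D$ on the two products, so it is acyclic.

We will use a fact from linear algebra. Suppose that the arguments of a multilinear function are split into groups. If, as a function of the $i$th group, it always lies in a subspace $\mathcal N_i$, then it lies in $\bigotimes_i\mathcal N_i$.

First consider forms with one block on each side. Fix $o\in\Lambda$. A nonempty set $A\subseteq\Lambda\setminus\{o\}$ is a \emph{red cut} of $\varphi$ if $\varphi([\ell,m],\,\cdot\,)\ne0$ for some brackets $\ell$ on $A$ and $m$ on $\Lambda\setminus A$. \emph{Blue cuts} are defined by the second argument. By~\eqref{eq:subst} and~\eqref{eq:conn}, the red cuts of a diagram form are exactly the sets separated from $o$ by an edge of the tree $R$. The same holds for blue cuts and $B$.

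\begin{lemma}\label{lem:full}
Let $\varphi$ be an acyclic form of type $(\{\Lambda\},\{\Lambda\})$. Let $\mathcal C$ be a family of nonempty subsets of $\Lambda\setminus\{o\}$ that is closed under taking nonempty subsets and contains all cuts of $\varphi$. Then $\varphi$ is a linear combination of diagram forms whose cuts lie in $\mathcal C$.
\end{lemma}

\begin{proof}
We use induction on $|\Lambda|$, and then on $|\mathcal C|$. For $|\Lambda|=1$, take the one-node diagram. If $|\Lambda|>1$ and $\mathcal C$ is empty, then $\varphi=0$. Otherwise let $A$ be maximal in $\mathcal C$.

\medskip\noindent\emph{Claim.} There is a combination $\varphi'$ of diagram forms with cuts in $\mathcal C$, such that $A$ is not a red cut of $\varphi-\varphi'$. Moreover, if $A$ is not a blue cut of $\varphi$, then it is not a blue cut of $\varphi'$.
\medskip

Given the claim, apply it to $\varphi$, and then apply it to $\varphi-\varphi'$ with the colors exchanged. By the last clause, the second application does not restore the red cut $A$. What remains is an acyclic form with cuts in $\mathcal C\setminus\{A\}$, and induction finishes the proof. We prove the claim in three steps.

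\medskip\noindent\emph{Step 1: detecting the cut.} For a form $\psi$ and a label $b\in A$, define
\[
\psi_b(\ell,\ell';m,m')=\psi\Big([\ell,m],\ \ell'\big[b\mapsto[b,m']\big]\Big),\qquad \ell,\ell'\in\Lie(A),\quad m,m'\in\Lie(\Lambda\setminus A).
\]
Suppose that $\psi$ is acyclic, its cuts lie in $\mathcal C$, and all $\psi_b$ vanish. We show that $A$ is not a red cut of $\psi$.

Fix brackets $\ell,m$ and let $\theta=\psi([\ell,m],\,\cdot\,)$. Consider a bracket $[m_1,m_2]$ on $\Lambda$, where the label set $A'$ of $m_1$ avoids $o$ and meets both $A$ and its complement. If $A'\supset A$, then $A'\notin\mathcal C$ by maximality. Otherwise $A\cap A'$, $A\setminus A'$, $A'\setminus A$ and $\Lambda\setminus(A\cup A')$ are all nonempty, so the pair is cyclic. In both cases $\theta([m_1,m_2])=0$.

By Lemma~\ref{lem:rewrite}(c), $\theta$ vanishes on every bracket with a sub-bracket $[a,a']$, where $a\in A$ and $a'\notin A\cup\{o\}$. Hence $\theta(w\cdot o)$ is unchanged when two such labels are adjacent in $w$ and we swap them. By Lemma~\ref{lem:rewrite}(b), $\theta$ is thus determined by its values on $w\cdot m'$, with $w$ a word on $A$ and $m'$ a bracket on $\Lambda\setminus A$. Treat $m'$ as a single label and apply Lemma~\ref{lem:rewrite}(a) with $C=A$. It expresses $w\cdot m'$ by brackets $\ell'[b\mapsto[b,m']]$. So $\theta=0$.

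\medskip\noindent\emph{Step 2: the two sides of the cut.} As a function of $(\ell,\ell')$, each $\varphi_b$ is an acyclic form on $A$. Indeed, the substitution enlarges at most one member of a disjoint family of sub-brackets, and it keeps a cyclic pair cyclic.

As a function of $(m,m')$, each $\varphi_b$ is an acyclic form on $\Lambda\setminus A$, since $m$ and $m'$ remain sub-brackets. By Lemma~\ref{lem:rewrite}(c), each cut of this form is contained in a cut of $\varphi$, and so lies in $\mathcal C$.

Both sets are smaller than $\Lambda$, so induction applies; on $A$ we use any root and the family of all nonempty subsets avoiding it. Thus $\varphi_b$ is a combination of products $D_1\otimes D_2$, where $D_1$ is a diagram form on $A$, and $D_2$ is a diagram form on $\Lambda\setminus A$ with cuts in $\mathcal C$. The same holds for $\varphi_+=\sum_b\varphi_b$. By~\eqref{eq:leibniz},
\[
\varphi_+(\ell,\ell';m,m')=\varphi([\ell,m],[\ell',m']).
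\]
So $\varphi_+=0$ if $A$ is not a blue cut of $\varphi$. In that case we use the empty combination for $\varphi_+$.

\medskip\noindent\emph{Step 3: gluing.} Fix $b_0\in A$. We join the diagrams $D_1$ and $D_2$ in two ways.

In the first way, connect the node of $b_0$ to the node of $o$ by a path of one red and one blue edge, both directed toward $o$. This is a diagram in which both trees gain the edge $b_0\to o$. By~\eqref{eq:subst}, its form $\psi$ satisfies
\begin{equation}\label{eq:glue1}
\psi_b=\mathbf 1[b=b_0]\;D_1\otimes D_2 .
\end{equation}

In the second way, take a blue edge of $D_1$, representing $c\to c'$. Subdivide it, keeping its direction, and connect the new node to the node of $o$ by a red edge directed toward $o$. The new node joins an $x$-region of $D_1$ and the $y$-region of $o$, so this is a diagram. Its red tree gains an edge from $A$ to $o$. In its blue tree, $c\to c'$ is replaced by $c\to o\to c'$. Writing $\prec$ for the order in a word, we have
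\[
\mathbf 1[c\prec o\prec c']=\mathbf 1[c\prec c']\,\big(\mathbf 1[c\prec o]-\mathbf 1[c'\prec o]\big).
\]
Hence its form satisfies $\psi_b=(\mathbf 1[b=c]-\mathbf 1[b=c'])\,D_1\otimes D_2$. For any $b_1\in A$, add these forms with suitable signs along the path from $b_1$ to $b_0$ in the blue tree of $D_1$. We obtain a combination $\psi$ with
\begin{equation}\label{eq:glue2}
\psi_b=\big(\mathbf 1[b=b_1]-\mathbf 1[b=b_0]\big)\,D_1\otimes D_2 .
\end{equation}

In either way, every cut of the glued diagram is a subset of $A$ or a cut of $D_2$, so it lies in $\mathcal C$. In the second way, $A$ is disconnected in the blue tree, so it is not a blue cut.

Apply~\eqref{eq:glue2} to the expansion of $\varphi_{b_1}$ for every $b_1\in A$, and apply~\eqref{eq:glue1} to the expansion of $\varphi_+$. Let $\varphi'$ be the sum of the results. Then $\varphi'_b=\varphi_b$ for all $b$. By Step~1, $A$ is not a red cut of $\varphi-\varphi'$. If $A$ is not a blue cut of $\varphi$, then only the second way was used. This proves the claim.
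\end{proof}

\begin{lemma}\label{lem:forms}
Every acyclic form is a linear combination of diagram forms of the same type.
\end{lemma}

\begin{proof}
Let $\varphi$ have type $(P,Q)$, and use induction on $|\Lambda|$. We may assume that the incidence graph of $(P,Q)$ is a forest, since otherwise $\varphi=0$.

Suppose first that $|X\cap Y|\le1$ for all $X\in P$ and $Y\in Q$. The indicator of a word is $\chi_F$ for a directed path $F$. So all forms of this type are spanned by those given by a red path on each $X$ and a blue path on each $Y$. The labels correspond bijectively to the edges of the incidence forest, so the union of these paths is a forest on $\Lambda$. Extend it to a tree, and replace each edge by a red edge and a blue edge in series. Direct the one of the original color, if any, and leave the others free. This is a diagram with the required form.

Otherwise, choose $X,Y$ such that $C=X\cap Y$ has at least two labels. By Lemma~\ref{lem:rewrite}(a), it suffices to evaluate $\varphi$ when its arguments at $X$ and $Y$ are $\ell[c\mapsto\ell_c]_c$ and $\ell'[c\mapsto\ell'_c]_c$, with $\ell,\ell'$ brackets on $C$. Each \emph{splitting} $s$, consisting of partitions $X=\bigsqcup X_c$ and $Y=\bigsqcup Y_c$ with $c\in X_c\cap Y_c$, gives a multilinear function $\varphi_s$ of $\ell,\ell'$, the $\ell_c,\ell'_c$, and the other arguments. Let $P',Q'$ be the partitions obtained by splitting $X$ and $Y$.

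If $\varphi_s\ne0$, then distinct labels of $C$ lie in distinct components of the incidence graph of $(P',Q')$. To see this, take a shortest path from some $\{X_c,Y_c\}$ to some $\{X_{c'},Y_{c'}\}$ with $c\ne c'$. It has interior vertices, since $X_c\cap Y_{c'}=\emptyset$, and they are all unsplit blocks. If it joins a part of $X$ to a part of $Y$, it gives a cycle in the incidence graph of $(P,Q)$. If it joins $X_c$ to $X_{c'}$, then $Y$ closes it into a cycle of sub-brackets, and $\varphi_s=0$. The case of $Y_c$ and $Y_{c'}$ is symmetric.

We may therefore partition $\Lambda$ into sets $\Lambda_c\ni c$ so that every block of $P'$ and $Q'$ lies within one of them. The function $\varphi_s$ is an acyclic form in $(\ell,\ell')$, and also in the arguments within each $\Lambda_c$, because substitution keeps cyclic pairs cyclic. Since $|C|\ge2$, each $\Lambda_c$ is smaller than $\Lambda$. By Lemma~\ref{lem:full} and induction, $\varphi_s$ is a combination of products $D_0\otimes\bigotimes_cD_c$ of diagram forms on $C$ and on the $\Lambda_c$.

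For each product, identify the node of $c$ in $D_0$ with the node of $c$ in $D_c$, for all $c$. This gives a diagram of type $(P,Q)$. By~\eqref{eq:subst}, its form agrees with the product on the splitting $s$. On every other splitting it vanishes by~\eqref{eq:conn}: a red-connected subset of $X$ that meets $C$ exactly in $c$ must lie in $X_c$, and likewise for $Y$. Summing over the products and the splittings gives $\varphi$.
\end{proof}

\subsection{Acyclic Kernels Have Formulas}\label{span}

Let $h\ne0$ be an acyclic kernel. The \emph{depth} of a pair of bracket products with partitions $P,Q$ is its number of commutators, $2|\Lambda|-|P|-|Q|$. Let $r$ be the largest depth of a pair on which $h$ does not vanish.

Swapping two adjacent factors of a product changes it by a product of larger depth. So on pairs of depth $r$, the value of $h$ does not depend on the order of the factors. For each type $(P,Q)$ of depth $r$, it thus defines an acyclic form. Expand this form by Lemma~\ref{lem:forms}, and subtract the corresponding kernels $g_D$ from $h$.

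By~\eqref{eq:conn}, a diagram kernel of type $(P,Q)$ vanishes on a pair unless its partitions refine $P$ and $Q$. In particular it vanishes at greater depth, and on the other types of depth $r$. After the subtractions, we are therefore left with an acyclic kernel that vanishes at all depths $\ge r$.

Repeat until the kernel vanishes at depth zero, that is, on all pairs of words. We conclude that \emph{the acyclic kernels are exactly the linear combinations of diagram kernels}. Since $V_h$ is linear in $h$, Lemma~\ref{lem:formula} proves the ``if'' part of Theorem~\ref{thm:scope}.

\subsection{Formulas Have Acyclic Kernels}\label{converse}

By linearity, consider a formula that uses only $\Pi$, products and the four operators. Draw it as a tree with a red edge for each $\oW$ or $\oE$, a blue edge for each $\oS$ or $\oN$, and a mark at each node where $\Pi$ is a factor.

Let $\Gamma$ be the graph whose vertices are the regions of this tree. Red edges join $x$-regions, blue edges join $y$-regions, and each mark gives a black edge between its $x$-region and its $y$-region. A column or a row specifies one point of $\pi$. So the total $f(\pi)$ counts the maps from the vertices of $\Gamma$ to the points of $\pi$ that satisfy a strict horizontal inequality on each red edge, a strict vertical inequality on each blue edge, and equality on each black edge. Grouping the maps by their images shows that $f$ is a pattern statistic.

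To find its kernel $h_k$, take $k$ labeled points with words $w,w'$, and replace the point $a$ by a tiny increasing run of $z_a$ points. On this permutation, each $V_{h_j}$ is a homogeneous polynomial of degree $j$ in the $z_a$, by the symmetry of $h_j$. So the coefficient of $z_1\cdots z_k$ in $f$ is $k!\,h_k(w,w')$.

On the other hand, group the maps by the function $\eta:V(\Gamma)\to[k]$ that specifies the runs. Black edges must lie within the fibers of $\eta$. The contribution of $\eta$ is
\[
\chi_{R_\eta}(w)\,\chi_{B_\eta}(w')\prod_a\Omega_a(z_a).
\]
Here $R_\eta,B_\eta$ are the images of the red and blue edges between different fibers, and $\Omega_a$ counts the valid placements of the fiber of $a$ within its run. This is a polynomial, independent of $w$ and $w'$, with one factor divisible by $z_a$ for each component of the fiber. Therefore $h_k$ is a combination of the kernels $\chi_{R_\eta}\chi_{B_\eta}$ for which \emph{all fibers are nonempty and connected}.

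Suppose that one of these kernels is not acyclic. Take a pair of bracket products that shows this, and a shortest cycle $X_1,Y_1,\dots,X_t,Y_t$ in its incidence graph. The cycle has no chords. By~\eqref{eq:conn}, each $X_i$ is connected in $R_\eta$ and each $Y_i$ in $B_\eta$.

Inside $Y_i$, choose a shortest blue path from $X_i$ to $X_{i+1}$, with indices modulo $t$. These paths are disjoint, and their interiors avoid all the $X_j$. Inside each $X_i$, join their two distinct ends by a red path. This gives a simple cycle with at least four changes of color. As the fibers are connected, it lifts to a simple cycle in $\Gamma$.

The lifted cycle alternates between at least two stretches of $x$-regions and as many stretches of $y$-regions. Each stretch spans a subtree of the formula's tree. Subtrees of the same kind are disjoint, and consecutive ones share a marked node. This contradicts Lemma~\ref{lem:subtrees}, and completes the proof of Theorem~\ref{thm:scope}. \qed

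\subsection{Proofs of Propositions \ref{prop:corner} and \ref{prop:dim}}\label{proof:props}

As in~\eqref{eq:132}, the statistic of Proposition~\ref{prop:corner} equals $\tot{\oW\oS(u\Pi)\cdot\oN(v\Pi)\cdot\oE\Pi}$. Its kernel $h_5$ is the average, over all relabelings, of $\chi_R\chi_B$, where $R$ is $4\to1\to2\to3$ and $B$ is $1\to3\to2\leftarrow5$. For a kernel $h$ on $[5]$ and brackets $\alpha,\beta$ on $\{1,2,3\}$, put
\[
\Phi_h(\alpha,\beta)=h\big(\alpha[1\mapsto[4,1]]\,5,\ \ \beta[2\mapsto[5,2]]\,4\big).
\]
By~\eqref{eq:conn}, a relabeling of $\chi_R\chi_B$ contributes only if it fixes the isolated vertices $5$ of $R$ and $4$ of $B$, and then also their neighbors $2$ and $1$ in the other forest. Thus
\[
\Phi_{h_5}(\alpha,\beta)=\tfrac1{120}\,\chi_{1\to2\to3}(\alpha)\,\chi_{1\to3\to2}(\beta).
\]
This is nonzero for $\alpha=[[1,2],3]$ and $\beta=[[1,3],2]$, and zero when they are exchanged.

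Now apply the expansion of \S\ref{converse} with a corner tree as $\Gamma$, each edge being both red and blue. Contracting connected fibers leaves a tree. So its fifth kernel is a combination of kernels $\chi_{R'}\chi_{B'}$, where $R',B'$ are two orientations of the same tree on $[5]$. By~\eqref{eq:conn}, $\Phi$ vanishes for such a kernel unless $4$ and $5$ are leaves attached to $1$ and $2$, respectively. In that case $\Phi$ is a multiple of $\chi_{R'}(\alpha)\chi_{R'}(\beta)$. Hence $\Phi$ is symmetric in $\alpha,\beta$ for every combination of corner trees. This proves Proposition~\ref{prop:corner}.

For Proposition~\ref{prop:dim}, Theorem~\ref{thm:scope} and \S\ref{span} show that the $k$th kernel of a table statistic is a combination of symmetrized diagram kernels. These do not depend on the names of the labels. A diagram on $k$ labels has $2k-2$ edges. There are at most $4^{2k}$ trees of this size, $6^{2k}$ ways to color and direct their edges, and $2^{2k}$ choices of labeled nodes. Sum over $k\le K$. \qed

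\section{PROOF OF THEOREM \ref{thm:hard}}\label{proof:hard}

By Theorem~\ref{thm:scope}, some kernel of $f$ is not acyclic. Let $h_k$ be the last such kernel. The terms $V_{h_j}$ with $j>k$ are table statistics, and can be subtracted from any output in $O(n\log n)$ time. After this and a rescaling, we may assume that $f$ has order $k\le K$ and integer coefficients. Put $h=k!\,h_k$, so that $h(\sigma)=c_\sigma$ on $S_k$.

Choose bracket products $L,L'$, with partitions $P,Q$, such that $\kappa=h(L,L')\ne0$ and their incidence graph has a cycle.

\subsection{Encoding a Graph}\label{encoding}

Give each block $X\in P$ a finite ordered index set $I_X$, and each $Y\in Q$ a set $J_Y$. For each label $a$, lying in $X\cap Y$, take a relation $E_a\subseteq I_X\times J_Y$. Let $Z$ be the number of ways to choose one index for every block so that all $k$ relations hold.

Form a grid whose columns are the triples $(X,i,s)$ with $i\in I_X$ and $s\in[|X|]$. Order them lexicographically, with the blocks in the order of the factors of $L$. Define the rows in the same way from $L'$.

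Expand $L=\sum\varepsilon_ww$ and $L'=\sum\varepsilon'_{w'}w'$ into signed words, and fix one word $w$ and one word $w'$. For $a\in X\cap Y$, let $s$ be its position within $X$ in $w$, and $s'$ its position within $Y$ in $w'$. Let $G_a$ be the set of cells with column $(X,i,s)$ and row $(Y,j,s')$, for $(i,j)\in E_a$.

Cells of different labels share no column or row. So one cell $\gamma_a\in G_a$ for each label determines two words, and hence a value $h(\gamma_1,\dots,\gamma_k)$. Let $H(w,w')$ be the sum of these values over all choices of cells.

\begin{lemma}\label{lem:encode}
$\sum_{w,w'}\varepsilon_w\varepsilon'_{w'}H(w,w')=\kappa Z$.
\end{lemma}

\begin{proof}
Fix a pair $(i_a,j_a)\in E_a$ for every label. The horizontal word of the corresponding cells is $\operatorname{sort}(w)$, obtained from $w$ by stably sorting each block by the indices $i_a$. The vertical word $\operatorname{sort}'(w')$ is defined similarly. These pairs contribute $h(\operatorname{sort}(L),\operatorname{sort}'(L'))$ to the left side.

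If $i_a$ is constant on each block, then $\operatorname{sort}(L)=L$. Otherwise take a minimal sub-bracket $[\ell,m]$ on which it is not constant. Then $i_a$ takes one value on $\ell$ and another on $m$. Exchanging $\ell$ and $m$ flips the sign of a term without changing its sorted word, so $\operatorname{sort}(L)=0$. The same holds for $L'$. Thus exactly $Z$ choices contribute, and each gives $\kappa$.
\end{proof}

Given a graph on $[N]$ with adjacency matrix $A$, take a shortest cycle in the incidence graph of $(P,Q)$. It has at least four edges and no chords. Give its blocks the index set $[N]$, and all other blocks the index set $\{1\}$.

For $q\in\{3,4\}$, pick $q$ edges of the cycle. For the labels in the corresponding intersections, let $E_a$ be adjacency in the graph. For the labels on the other edges of the cycle, let $E_a$ be equality. Every remaining label has a block off the cycle, and we take $E_a=I_X\times J_Y$, which has at most $N$ elements. Then $Z=\operatorname{tr}A^q$.

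The number of triangles is $\frac16\operatorname{tr}A^3$. The number of $4$-cycles is $\frac18(\operatorname{tr}A^4-2\sum_id_i^2+2m)$, where the $d_i$ are the degrees and $m$ is the number of edges. It remains to compute $H=H(w,w')$ for each of the constantly many pairs of words.

\subsection{The Worst Case}

Regard the cells as unit squares. Let $\omega,\omega'$ be disjoint finite sets of points in their interiors, with no two points sharing a coordinate. For $T\subseteq[k]$, let $\omega_T$ agree with $\omega'$ on the cells of $G_a$ for $a\in T$, and with $\omega$ everywhere else. Then
\begin{equation}\label{eq:diff}
\sum_{T\subseteq[k]}(-1)^{k-|T|}f(\omega_T)\;=\sum_{\gamma_1\in G_1,\dots,\gamma_k\in G_k}h(\gamma_1,\dots,\gamma_k)\prod_{a=1}^k\big(|\omega'\cap\gamma_a|-|\omega\cap\gamma_a|\big).
\end{equation}
Indeed, consider a set of at most $k$ points. If it avoids the cells of some $G_a$, then its presence in $\omega_T$ does not depend on whether $a\in T$, and its contributions cancel. Otherwise it has exactly one point in the cells of each $G_a$. It is then present for exactly one $T$, with a minus sign for each point taken from $\omega$.

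For part (b), delete the isolated vertices of the graph, so that $N\le2m$. Take $\omega=\emptyset$, and let $\omega'$ have one point in each cell of each $G_a$. The right side of~\eqref{eq:diff} is $H$. The left side needs $2^k$ evaluations of $f$ on $O(m)$ points, which are ranked in $O(m\log m)$ time. This proves (b).

\subsection{The Null Hypothesis}

Since $|H|=O(N^{2k})$, the integer $H$ is determined by its residues modulo the primes $p\le C\log N$, for a suitable constant $C$. Fix such a prime, and let $\mu=\lceil\log^4N\rceil$.

If $\xi$ is Poisson with mean $\mu$, then for $0<j<p$,
\[
\big|\mathbb E\,e^{2\pi\mathrm ij\xi/p}\big|=e^{-\mu(1-\cos(2\pi j/p))}\le e^{-8\mu/p^2}=:\delta .
\]
By Fourier inversion, every residue of $\xi$ modulo $p$ has probability within $\delta$ of $1/p$. Note that $\delta=e^{-\Omega(\log^2N)}$.

Independently for each cell $\gamma$ of the grid, draw a Poisson variable $\xi_\gamma$ with mean $\mu$. Then draw $\xi'_\gamma$ from the same Poisson law, conditioned on
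\[
\xi'_\gamma\equiv\xi_\gamma+1\pmod p .
\]
The law of $\xi'_\gamma$ is within total variation distance $p\delta$ of the Poisson law. Form $\omega$ and $\omega'$ by placing $\xi_\gamma$ and $\xi'_\gamma$ independent uniform points in each cell. Every factor in the product in~\eqref{eq:diff} is now $1$ modulo $p$, so the right side is congruent to $H$.

The grid has between $N^2$ and $k^2N^2$ cells. For each fixed $T$, the cells of $\omega_T$ are independent. Hence $\omega_T$ is within total variation distance $k^2N^2p\delta=o(1)$ of a homogeneous Poisson process on a rectangle. Given its size, such a process induces a uniformly random permutation. With probability $1-o(1)$ the size lies between $\mu N^2/2$ and $2\mu k^2N^2$, and we abandon the trial otherwise. Drawing the random variables with polylogarithmic precision changes these probabilities by $o(1)$.

So the given algorithm errs on each $\omega_T$ with probability at most $2^{-K-2}+o(1)$. By a union bound over the $2^k$ sets $T$, a trial returns $H$ modulo $p$ with probability at least $3/4-o(1)$.

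Take the majority of $O(\log N)$ independent trials, for every prime and every pair $(w,w')$. With probability $1-o(1)$ all residues are correct. The Chinese remainder theorem and Lemma~\ref{lem:encode} then give the number of triangles. We made $O(\log^2N)$ calls on permutations of size $O(N^2\log^4N)$, and the remaining work takes $N^2\log^{O(1)}N$ time. This proves (a). \qed

\subsection{Comparisons}\label{comparisons}

We justify the third remark of Part~\ref{algo}. Constant kernels contribute polynomials in $n$, so we may assume that the top kernel $h$ is not constant. Then some swap of adjacent labels $a,b$, say in the first word, changes its value. In other words, $h(L,L')\ne0$ for products whose only commutator is $[a,b]$ in $L$.

Lemma~\ref{lem:encode} and~\eqref{eq:diff} do not require a cycle. Given sets $A,B$ of $n$ real numbers, give the block $\{a,b\}$ the index set $A\cup B$, and all other blocks the set $\{1\}$. Let $E_a=A\times\{1\}$ and $E_b=B\times\{1\}$, and let the other relations be $\{(1,1)\}$. Then $Z=|A\cap B|$ is obtained from $O(1)$ evaluations of $f$ on $O(n)$ points. Comparing two of these points takes at most one comparison of the given numbers. Deciding whether $A$ and $B$ are disjoint needs $\Omega(n\log n)$ comparisons \citep{reingold}, and so does $f$.

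\end{document}
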